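\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Minimum Time for State Transfer in\\ Large Symmetric Spin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ spin $\frac12$ particles with an Ising coupling of unit strength between every pair, driven by a common transverse field of unrestricted amplitude. Any permutation symmetric pure state of this network can be steered to any other. We determine how long this takes when $n$ is large. For the worst pair of states, the minimum time of an exact transfer, up to a global phase, lies between $c_0/(\log n)^2$ and $C(\log\log n)^3/(\log n)^2$. In particular it tends to zero, although the dimension grows and there are only two controls. The lower bound holds for all but an exponentially small fraction of the targets. The upper bound is proved by a probabilistic construction of the control.
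\end{abstract}

\section{Introduction}

The dynamical Lie algebra of a quantum system decides which states can be reached, but it does not say how long it takes to reach them. Since a transfer has to be completed before coherence is lost, the {\it minimum time} is what decides whether controllability survives in practice as a system is made larger. This time can be computed when the system has a symmetric space structure \cite{KBG}. Otherwise one usually has only estimates (see, e.g., \cite{AC}). In this paper we find its asymptotic behavior for a standard model of globally controlled spins.

The model is the network of $n$ spins with equal Ising couplings and one common field studied by Albertini and D'Alessandro \cite{AD}. Its permutation symmetric states form a subspace $\mathcal S$ of dimension $n+1$, which contains the GHZ, W and Dicke states. The system is controllable on $\mathcal S$,\footnote{On the full Hilbert space, the relative phases between the invariant sectors are not all available in general \cite{KLC}. This plays no role on $\mathcal S$.} and \cite{AD} gives control laws between any two states of $\mathcal S$ for $n=2$ and $n=3$, using hard pulses and Cartan decompositions. For general $n$, protocols of polynomial size are given in \cite{Gut,LTC}. Parameter counting and numerical optimization in \cite{Bond} indicate that about $2n/3$ periods of free evolution suffice, and the periods found there typically have length of order one. Much faster protocols exist for the special task of GHZ encoding \cite{Yin,Shou}. Constant depth circuits for all symmetric states are known if individual addressing and ancillas are allowed, together with fan-out gates or measurements \cite{GGJ,LCM}. For the globally controlled network and arbitrary targets, we know of no earlier proof that the time even stays bounded. Control times which vanish with the dimension were obtained in \cite{CM} for a different class of systems, whose control Hamiltonian has a Haar random eigenbasis.

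\medskip
For unit pair couplings, unrestricted control amplitudes and large $n$, {\bf our results are as follows.}

\begin{enumerate}
\item Any state of $\mathcal S$ can be steered exactly to any other, up to a phase, in time $O\big((\log\log n)^3/(\log n)^2\big)$ (Theorem \ref{upper}).
\item From any initial state, most targets need time at least $c_0/(\log n)^2$, even if an error $1/n$ is allowed (Theorem \ref{lower}). The worst case time is therefore $(\log n)^{-2+o(1)}$.
\item As tools, we prove two facts about evolutions of duration ${\rm polylog}(n)/n$. Random pulses of this duration reproduce the second moments of the Haar measure (Proposition \ref{mix}), and independent control directions can be produced at a rate of order $n(\log n/\log\log n)^2$ per unit time (Proposition \ref{block}).
\end{enumerate}

The exponent $2$ has a simple origin. In a time $1/n$, commutators generate polynomials of degree $k$ in the collective spin with an amplitude that decays at least exponentially in $k$. Degrees up to about $\log n$ remain usable, and there are about $(\log n)^2$ independent polynomials of such degrees. A state has $2n$ real parameters, so about $n/(\log n)^2$ intervals of length $1/n$ should be needed. The main work is to use these parameters without wasting any power of $\log n$.

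\subsection{Definitions and basic properties}

Let $J_\alpha=\frac12\sum_{k=1}^n\sigma_\alpha^{(k)}$ for $\alpha=x,y,z$, and $J_\pm=J_x\pm iJ_y$. Up to a multiple of the identity and the sign of $u_y$, the Hamiltonian of \cite{AD} is
\begin{equation}\label{ham}
H(t)=2J_z^2+2u_x(t)J_x+2u_y(t)J_y ,
\end{equation}
since $\sum_{k<l}\sigma_z^{(k)}\sigma_z^{(l)}=2J_z^2-\frac n2$. Unless stated otherwise, the controls are piecewise constant with arbitrary real values.

All operators are restricted to $\mathcal S\cong\mathbb C^N$, $N=n+1$. This is the irreducible representation of spin $j=n/2$. It has an orthonormal basis $|m\rangle$, $m=-j,\dots,j$, with
\[
J_z|m\rangle=m|m\rangle,\qquad J_+|m\rangle=\sqrt{j(j+1)-m(m+1)}\,|m+1\rangle .
\]
States are unit vectors up to a phase, with the metric $\dist(\psi,\phi)=(1-|\langle\psi|\phi\rangle|^2)^{1/2}$. We let $T(\psi,\phi)$ be the infimum of the times in which (\ref{ham}) steers $\psi$ exactly to $\phi$, and we set
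\[
T_n=\sup_{\psi,\phi}T(\psi,\phi).
\]

We write $|\cdot|$ for the norm of a vector, $\|A\|$ for the operator norm, and $\|A\|_2=(\tr A^\dagger A/N)^{1/2}$. Thus $\|A\|_2\le\|A\|\le\sqrt N\|A\|_2$. Logarithms are natural, $C$ denotes absolute constants, and {\it $n$ is assumed larger than an absolute constant throughout}.

For a unit vector $e\in\mathbb R^3$ put $J_e=e\cdot J$. The matrices $e^{i\theta J_e}$ are called {\it rotations}. Under conjugation by rotations, the $N\times N$ matrices split into orthogonal irreducible subspaces $\mathcal M_0,\dots,\mathcal M_n$. Say that $A$ has {\it weight} $q$ if $[J_z,A]=qA$. Then $\mathcal M_k$ contains each weight $-k,\dots,k$ once, and its highest weight vector is $J_+^k$. The polynomials of degree at most $k$ in $J_x,J_y,J_z$ form the space $\mathcal P_k=\bigoplus_{l\le\min(k,n)}\mathcal M_l$, of dimension at most $(k+1)^2$.

If $\{E_{kq}\}_q$ is a basis of $\mathcal M_k$, orthonormal for $\tr A^\dagger A'$, Schur's lemma gives
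\begin{equation}\label{schur}
\sum_qE_{kq}E_{kq}^\dagger=\frac{2k+1}{N}\,\one .
\end{equation}
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{nik}
\|A\|\le(k+1)\|A\|_2\qquad(A\in\mathcal P_k).
\end{equation}
On $\mathcal P_k$ the self-adjoint map $[J_e,\cdot]$ has eigenvalues in $[-k,k]$. Since $[J_e^2,A]=J_e[J_e,A]+[J_e,A]J_e$ and $\|J_e\|=n/2$, we get
\begin{equation}\label{bern}
[J_e^2,A]\in\mathcal P_{k+1},\qquad \|[J_e^2,A]\|_2\le nk\|A\|_2\qquad(A\in\mathcal P_k).
\end{equation}
We shall also use $X=J_xJ_z+J_zJ_x=J_e^2-J_{e'}^2$, where $e,e'=(1,0,\pm1)/\sqrt2$. It is the sum of the matrices $X_\pm=\frac12(J_\pm J_z+J_zJ_\pm)$, of weights $\pm1$, and
\begin{equation}\label{witt}
[X_+,J_+^q]=qJ_+^{q+1}.
\end{equation}

A {\it word} is a finite product of phase factors, rotations and {\it twists} $e^{itJ_z^2}$, $t\in\mathbb R$. Its {\it length} is the sum of the values $|t|$. The {\it cost} $\ell(U)$ of $U\in U(N)$ is the infimum of the $T$ such that $U$ is a limit of words of length at most $T$. Clearly $\ell(U^{-1})=\ell(U)$ and $\ell(UV)\le\ell(U)+\ell(V)$. The Trotter formula gives $\ell(e^{isX})\le2|s|$. The following form of the hard pulse argument is proved in Appendix A.

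\begin{lemma}\label{hard}
If $\ell(U)<T$, then $U$ is, up to a phase, exactly equal to an evolution of (\ref{ham}) of duration at most $T$.
\end{lemma}

\section{Minimum time}

\begin{theorem}[Upper bound]\label{upper}
There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and any states $\psi,\phi\in\mathcal S$, some piecewise constant control steers system (\ref{ham}) from $\psi$ exactly to $\phi$, up to a phase, in time at most
\[
C\,\frac{(\log\log n)^3}{(\log n)^2}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $\psi\in\mathcal S$ be a state. The states within distance $1/n$ of a state reachable from $\psi$ in time at most $c_0/(\log n)^2$, with arbitrary integrable controls, lie in a set of unitarily invariant probability measure at most $n^{-n}$.
\end{theorem}

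Together the two theorems give
\[
\frac{c_0}{(\log n)^2}\le T_n\le C\,\frac{(\log\log n)^3}{(\log n)^2}.
\]
We prove Theorem \ref{lower} first. Sections \ref{short} and \ref{constr} contain the proof of Theorem \ref{upper}.

\subsection{Proof of Theorem \ref{lower}}

We count the reachable states. Counting arguments for controls of limited bandwidth appear in \cite{LM}. Here the controls are unrestricted, and the limit comes from (\ref{bern}).

Let $r=\lceil10\log n\rceil$. Let $\mathcal U$ be the set of unitaries $V$ such that $V^\dagger J_\alpha V$ is within $n^{-5}$ of $\mathcal P_r$, in the norm $\|\cdot\|_2$, for $\alpha=x,y,z$. Rotations belong to $\mathcal U$.

Write the evolution of (\ref{ham}) as $R(t)V(t)$, where $R(t)$ is the rotation generated by the field alone. Then $i\dot V=2J_{e(t)}^2V$ for some path $e(t)$ of unit vectors, and for every matrix $A$,
\[
V(t)^\dagger AV(t)=A+2i\int_0^tV(s)^\dagger[J_{e(s)}^2,A]V(s)\,ds .
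\]
Iterate this identity $r$ times, starting from $A=J_\alpha$. By (\ref{bern}), the terms of order less than $r$ lie in $\mathcal P_r$, and the remainder has $\|\cdot\|_2$ norm at most
\[
\frac{t^r}{r!}\,(2n)^r\,r!\,\|J_\alpha\|_2 .
\]
For $t\le1/(4n)$ this is at most $n2^{-r}\le n^{-5}$. The same estimate holds on any interval of this length. Hence an evolution of duration at most $T$ is a product of $\lfloor4nT\rfloor+2$ elements of $\mathcal U$.

The projections of the three matrices $V^\dagger J_\alpha V$ onto $\mathcal P_r$ have norm at most $n$, and $\dim\mathcal P_r=O(\log^2n)$. By the volume bound for coverings of a Euclidean ball, $\mathcal U$ can be divided into at most $\exp(C\log^3n)$ classes such that, for $V,V'$ in the same class,
\[
\|V^\dagger J_\alpha V-V'^\dagger J_\alpha V'\|_2\le3n^{-5},\qquad\alpha=x,y,z .
\]
For $Z=V'V^\dagger$ this reads $\|[J_\alpha,Z]\|_2\le3n^{-5}$. The Casimir operator $\sum_\alpha[J_\alpha,[J_\alpha,\cdot]]$ equals $k(k+1)$ on $\mathcal M_k$. So, with $z=\tr Z/N$,
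\[
2\|Z-z\one\|_2^2\le\sum_\alpha\|[J_\alpha,Z]\|_2^2\le27n^{-10}.
\]
Both $\|Z-z\one\|$ and $1-|z|$ are therefore at most $4\sqrt N n^{-5}$. After a change of phase, $V$ and $V'$ differ by at most $n^{-4}$ in operator norm.

For $T\le1$ these errors add up to less than $1/n$. We conclude that the states reachable from $\psi$ in time at most $T$ are covered by at most
\begin{equation}\label{cover}
\exp\big(C(4nT+2)\log^3n\big)
\end{equation}
balls of radius $1/n$. A ball of radius $s\le1$ has measure $s^{2n}$. The set in the theorem thus lies in a set whose measure is at most (\ref{cover}) times $(2/n)^{2n}$. For $T=1/(8C\log^2n)$ and large $n$, this product is at most $n^{-n}$. \qed

\section{Analysis of short evolutions}\label{short}

For the rest of the paper we set
\begin{equation}\label{par}
M=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\qquad K=\Big\lfloor\frac M{2000}\Big\rfloor,\qquad L=\lceil\log^7n\rceil,\qquad D=LK(K+1).
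\end{equation}
Note that $\log^7n\le D\le\log^9n$, and that $C^M$ and $D^C$ are $n^{o(1)}$ for every constant $C$.

\subsection{Random pulses}

Convergence of random collective spin evolutions to the Haar second moments was observed numerically in \cite{Sie}. We need a proof, with a rate.

\begin{proposition}\label{mix}
There is a random word $W$, always of length at most $L/n$, such that for all traceless matrices $A$ and $Z$,
\begin{equation}\label{design}
\E\,\big|\tr(Z^\dagger WAW^\dagger)\big|^2=(1+\vartheta)\,\frac{\tr(A^\dagger A)\,\tr(Z^\dagger Z)}{N^2-1},\qquad|\vartheta|\le N^{-10}.
\end{equation}
\end{proposition}

\begin{proof}
Let $r=\lceil32\log^2N\rceil$ and $\tau=2(\log N)^4/N$, and take
\[
W=R_0\,e^{it_1J_z^2}R_1\cdots e^{it_rJ_z^2}R_r .
\]
All factors are independent, the $R_k$ are Haar random rotations, and each $t_k$ is the difference of two independent uniform variables on $[0,\tau]$. The length is at most $r\tau\le L/n$.

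Consider the space of linear maps $F$ on matrices. We use the coordinates $F(a,b;c,d)=\langle a|F(|c\rangle\langle d|)|b\rangle$ and the norm $(\sum|F(a,b;c,d)|^2)^{1/2}$. The group $U(N)$ acts unitarily on this space by $F\mapsto{\rm Ad}_U\,F\,{\rm Ad}_U^{-1}$. Let $\mathbf R$ and $\mathbf T$ be the averages of this action over one random rotation and one random twist. Then $\mathbf R$ is the orthogonal projection onto the span of the projections $\Pi_k$ onto $\mathcal M_k$. The operator $\mathbf T$ is diagonal in our coordinates, with entries in $[0,1]$. Both fix every element of $\mathcal I={\rm span}\{{\rm id},\Pi_0\}$. We claim that
\begin{equation}\label{gap}
\langle F,\mathbf TF\rangle\le1-\frac3{8\log N}\qquad\text{for every unit }F=\sum_kf_k\Pi_k\perp\mathcal I .
\end{equation}

{\it Step 1: two random integers.} Choose $(a,b,c,d)$ with probability $|F(a,b;c,d)|^2$. Since $F$ preserves weights, we can define
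\[
q=a-b=c-d,\qquad p=a-c=b-d .
\]
The twist $e^{itJ_z^2}$ multiplies this coordinate by $e^{it(a^2-b^2-c^2+d^2)}=e^{2itpq}$. Therefore
\begin{equation}\label{sinc}
\langle F,\mathbf TF\rangle=\E\Big(\frac{\sin(pq\tau)}{pq\tau}\Big)^2,
\end{equation}
where the quotient is $1$ if $pq=0$. We have $\PP(q=q_0)=\sum_{k\ge|q_0|}|f_k|^2$. In other words, the law of $q$ is obtained by choosing $k$ with probability $(2k+1)|f_k|^2$ and then a uniform element of $\{-k,\dots,k\}$.

To find the law of $p$, let $F^\sharp(a,b;c,d)=F(a,c;b,d)$. This isometric involution exchanges the maps $Y\mapsto AYA'^\dagger$ and $Y\mapsto A\tr(A'^\dagger Y)$, so it commutes with the action of $U(N)$. Hence $F^\sharp=\sum_lg_l\Pi_l$ for some $g_l$. The law of $p$ is obtained by choosing $l$ with probability $(2l+1)|g_l|^2$ and then a uniform element of $\{-l,\dots,l\}$. Since ${\rm id}^\sharp=N\Pi_0$ and $F\perp\mathcal I$, we have $f_0=g_0=0$.

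{\it Step 2: $k$ and $l$ cannot both be small.} Give the point $k\in\{0,\dots,n\}$ the mass $w_k=2k+1$. The linear map $f\mapsto g$ defined by $\sharp$ is an isometry of $L^2(w)$. Moreover $\Pi_k^\sharp(Y)=\sum_qE_{kq}YE_{kq}^\dagger$. By (\ref{schur}) this is $w_k/N$ times a unital completely positive map, so its eigenvalues have modulus at most $w_k/N$. Thus $\|g\|_{L^\infty}\le N^{-1}\|f\|_{L^1(w)}$.

We now follow the usual proof of the entropic uncertainty principle \cite{Hi,MU}. The Riesz--Thorin theorem gives $\|g\|_{L^{s'}(w)}\le N^{1-2/s}\|f\|_{L^s(w)}$ for $1\le s\le2$, where $s'$ is the conjugate exponent. Equality holds at $s=2$, and differentiating there gives
\[
S(f)+S(g)\ge2\log N,\qquad S(f):=-\sum_kw_k|f_k|^2\log|f_k|^2 .
\]
By Jensen's inequality,
\[
S(f)-2\E\log w_k=\E\log\frac1{w_k^2|f_k|^2}\le\log\sum_{k=1}^n\frac1{w_k}\le\log\log N ,
\]
and likewise for $g$. Hence
\begin{equation}\label{unc}
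\E\log w_k+\E\log w_l\ge\log N-\log\log N .
\end{equation}

{\it Step 3: proof of (\ref{gap}).} Let $\beta=4\log\log N$. Put $h(q)=\log|q|$ for $q\ne0$, and $h(0)=-\beta$. For $k\ge1$, the mean of $h$ on $\{-k,\dots,k\}$ is
\[
\frac{2\log k!-\beta}{2k+1}\ge\log w_k-4-\frac\beta3 ,
\]
because $\log k!\ge k\log k-k$. With (\ref{unc}) this yields
\[
\E[h(p)+h(q)]\ge\log N-\frac{11}{12}\beta-8\ge\log N-\beta+1 .
\]
Outside the event $|pq|>Ne^{-\beta}$ we have $h(p)+h(q)\le\log N-\beta$, and this includes the case $pq=0$. On that event, $h(p)+h(q)\le2\log N$. So the event has probability at least $1/(\log N+\beta)\ge1/(2\log N)$. On it $|pq|\tau>2$, and the square in (\ref{sinc}) is at most $1/4$. This proves (\ref{gap}).

{\it Step 4: conclusion.} The average of the action of $W$ is $(\mathbf{RTR})^r$. It is the identity on $\mathcal I$, and by (\ref{gap}) it has norm at most $N^{-12}$ on $\mathcal I^\perp$. Let $F_A(Y)=A\tr(A^\dagger Y)$. The left side of (\ref{design}) equals $\langle F_Z,(\mathbf{RTR})^rF_A\rangle$. The map $F_A$ has norm $\tr A^\dagger A$, and its projection onto $\mathcal I$ is $({\rm id}-\Pi_0)\tr(A^\dagger A)/(N^2-1)$. Formula (\ref{design}) follows.
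\end{proof}

\subsection{Generation of new directions}

At a cost comparable to that of $W$, we can move in $D\approx LK^2$ independent directions at once.

\begin{proposition}\label{block}
There are a real vector space $\mathcal V$ of traceless Hermitian matrices, of dimension $D$, and a continuous map $G:\mathcal V\to U(N)$ such that, for $A\in\mathcal V$ and $a=\|A\|_2$,
\begin{align}
\|A\|&\le Da,\label{b1}\\
\|G(A)-e^{iA}\|&\le n^{3/100}\,a\,\min(a,n^{-1/10})^2+n^{-6}a,\label{b2}\\
\ell(G(A))&\le15\,(1+n^{1/10}a)\,L/n .\label{b3}
\end{align}
\end{proposition}

\begin{proof}
{\it Step 1: powers of $J_+$.} Let $\eta=(\log n)^{-10}$. We claim that, for $1\le q\le K$, there are $2KM$ unitaries $U_\nu$ and complex numbers $\omega_\nu$ such that
\begin{equation}\label{power}
\begin{gathered}
\Big\|(J_+/n)^q-\sum_\nu\omega_\nu U_\nu(J_+/n)U_\nu^\dagger\Big\|_2\le n^{-8},\\
\sum_\nu|\omega_\nu|\le n^{1/200+o(1)},\qquad\ell(U_\nu)\le2M\eta/n .
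\end{gathered}
\end{equation}
Expand
\[
F(s):=e^{isX/n}(J_+/n)e^{-isX/n}=\sum_{r\ge0}s^rF_r,\qquad F_r=\frac{i^r\,{\rm ad}_X^r(J_+)}{r!\,n^{r+1}} .
\]
By (\ref{bern}), $\|F_r\|_2\le2^r$. The weights occurring in $F_{q-1}$ lie in $[2-q,q]$, and by (\ref{witt}) its component of weight $q$ is $i^{q-1}(J_+/n)^q$.

Take the nodes $s_\mu=\mu\eta$, $0\le\mu<M$, and let $\lambda_\mu$ be the coefficient of $s^{q-1}$ in the $\mu$-th Lagrange interpolation polynomial. For $r<M$, the sum $\sum_\mu\lambda_\mu s_\mu^r$ equals $1$ if $r=q-1$ and $0$ otherwise. The moduli of the coefficients of $\prod_{\mu'\ne\mu}(y-\mu')$ add up to at most $M!$. Hence
\[
\sum_\mu|\lambda_\mu|\le\eta^{-K}\sum_\mu\frac{M!}{\mu!\,(M-1-\mu)!}\le4^M\eta^{-K}\le n^{1/200+o(1)} .
\]
Also $\sum_{r\ge M}(2M\eta)^r\le2(\log n)^{-9M}\le2n^{-9}$. It follows that
\[
\Big\|F_{q-1}-\sum_\mu\lambda_\mu F(s_\mu)\Big\|_2\le n^{-8}.
\]
Now apply the contraction
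\[
Y\mapsto\frac1{2K}\sum_{b=0}^{2K-1}e^{-i\pi bq/K}\,e^{i\pi bJ_z/K}\,Y\,e^{-i\pi bJ_z/K}.
\]
It keeps exactly the weights congruent to $q$ modulo $2K$, so it sends $F_{q-1}$ to $i^{q-1}(J_+/n)^q$. This gives (\ref{power}), with the unitaries $e^{i\pi bJ_z/K}e^{is_\mu X/n}$.

{\it Step 2: the space $\mathcal V$.} Let $m_0=\lfloor n/2\rfloor$. For the $D/2$ pairs with $1\le q\le K$ and $1\le l\le qL$, put
\[
Y_{ql}=(J_+/n)^q\,e^{2\pi ilJ_z/m_0}.
\]
Let $\mathcal V$ consist of the matrices $A=\sum(z_{ql}Y_{ql}+\bar z_{ql}Y_{ql}^\dagger)$ with $z_{ql}\in\mathbb C$. They are traceless, since weight zero does not occur. Different weights are orthogonal, so
\[
a^2=\frac2N\sum_q\sum_m\big|(J_+/n)^q|m\rangle\big|^2\,\Big|\sum_lz_{ql}e^{2\pi ilm/m_0}\Big|^2 .
\]
Keep only $m_0$ consecutive values of $m$ with $|m|\le n/4+1$. For these values the first factor is at least $9^{-K}$. Since $KL\le m_0$, the discrete Parseval identity gives $a^2\ge\frac12\,9^{-K}\sum|z_{ql}|^2$. Therefore $\dim\mathcal V=D$, and
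\begin{equation}\label{zsum}
\sum|z_{ql}|\le3^K\sqrt D\,a=n^{o(1)}a .
\end{equation}

The exponent in $Y_{ql}$ has norm at most $7KL$. Replacing the exponential by the first $40KL$ terms of its series causes an error at most $(7e/40)^{40KL}\le n^{-2}$. By (\ref{zsum}), $A$ is then within $a/n$, in operator norm, of an element of $\mathcal P_{41KL}$. By (\ref{nik}), $\|A\|\le42KLa\le Da$. This is (\ref{b1}).

{\it Step 3: the map $G$.} We have $e^{itJ_z^2}J_+^qe^{-itJ_z^2}=J_+^qe^{it(2qJ_z+q^2)}$. So, up to a phase, $Y_{ql}$ is the conjugate of $(J_+/n)^q$ by the twist with $t=\pi l/(qm_0)\in[0,7L/n]$. Inserting (\ref{power}), we obtain $\nu_*=DKM$ Hermitian matrices
\[
H_\nu=e^{it_\nu J_z^2}U_\nu(\zeta_\nu J_++\bar\zeta_\nu J_-)U_\nu^\dagger e^{-it_\nu J_z^2},
\]
in which only the $\zeta_\nu$ depend on $A$, and they do so linearly over $\mathbb R$. By (\ref{power}) and (\ref{zsum}),
\[
\Big\|A-\sum_\nu H_\nu\Big\|\le n^{-6}a,\qquad\sum_\nu\|H_\nu\|\le n^{1/100}a .
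\]
Number them so that $t_\nu$ is nondecreasing, and form the symmetric product
\[
G_0(A)=e^{iH_1/2}\cdots e^{iH_{\nu_*}/2}\;e^{iH_{\nu_*}/2}\cdots e^{iH_1/2}.
\]
Each factor is a rotation conjugated by $e^{it_\nu J_z^2}U_\nu$. Adjacent twists combine, and their total length is at most $14L/n$. The $4\nu_*$ factors $U_\nu^{\pm1}$ cost at most $8DKM^2\eta/n\le L/n$. Hence $\ell(G_0(A))\le15L/n$.

The functions $G_0(sA)$ and $\exp(is\sum H_\nu)$ of the real variable $s$ agree to second order at $s=0$. Their third derivatives have norm at most $(\sum\|H_\nu\|)^3$. Therefore
\[
\|G_0(A)-e^{iA}\|\le n^{3/100}a^3+n^{-6}a .
\]
Finally, put $G(0)=\one$ and, for $r=n^{1/10}a>0$,
\[
G(A)=G_0\Big(\frac{r-\lfloor r\rfloor}{r}A\Big)\,G_0\Big(\frac Ar\Big)^{\lfloor r\rfloor}.
\]
This map is continuous because $G_0(0)=\one$. It splits $A$ into at most $1+r$ parallel pieces, whose $\|\cdot\|_2$ norms add up to $a$ and are each at most $\min(a,n^{-1/10})$. Adding errors and costs gives (\ref{b2}) and (\ref{b3}).
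\end{proof}

\section{Construction of the control}\label{constr}

The control has two parts. The first brings the state within $1/{\rm polylog}(n)$ of the target. The second removes the whole remaining error at once. Continuing the first part down to an error $1/{\rm poly}(n)$ would lose a factor of nearly $\log n$ in our bound.

Fix a basis $A_1,\dots,A_D$ of $\mathcal V$, orthonormal for $\|\cdot\|_2$. For a word $W$ of length at most $L/n$ and for $x\in\mathbb R^D$, write
\[
A_i^W=WA_iW^\dagger,\qquad A^W(x)=\sum_ix_iA_i^W,\qquad G^W(x)=W\,G\Big(\sum_ix_iA_i\Big)W^\dagger .
\]
Then $G^W(x)$ approximates $e^{iA^W(x)}$ with the error (\ref{b2}), where $a=|x|$, and
\begin{equation}\label{cost}
\ell(G^W(x))\le17\,(1+n^{1/10}|x|)\,L/n .
\end{equation}
Given a unit vector $\psi$, we regard $\mathcal T=\psi^\perp$ as a real Euclidean space of dimension $2n$, with the inner product $(v,v')={\rm Re}\langle v|v'\rangle$. Let $P$ be the orthogonal projection onto $\mathcal T$. The first order effect of $e^{iA^W(x)}$ on the state is
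\[
\Phi_W:\mathbb R^D\to\mathcal T,\qquad\Phi_Wx=P\,iA^W(x)\psi .
\]
By (\ref{b1}), $\|\Phi_W\|\le D$. Let $\Delta_W(\psi)$ be the Frobenius norm of the $D\times D$ matrix with entries ${\rm Re}\langle A_i^W\psi|A_k^W\psi\rangle-\delta_{ik}$. Then
\begin{equation}\label{gram}
|\Phi_Wx|^2\le|A^W(x)\psi|^2\le(1+\Delta_W(\psi))\,|x|^2 .
\end{equation}

\begin{lemma}\label{mom}
For the random word of Proposition \ref{mix} and every $\psi$,
\[
\E\,\Phi_W\Phi_W^T\ge\frac D{3N}\,\one,\qquad\E\,\Delta_W(\psi)^2\le\frac{2D^4}N .
\]
\end{lemma}

\begin{proof}
For $v\in\mathcal T$, the $k$-th coordinate of $\Phi_W^Tv$ is $\tr(ZA_k^W)$, where $Z=\frac i2(|\psi\rangle\langle v|-|v\rangle\langle\psi|)$. This $Z$ is Hermitian and traceless, with $\tr Z^2=|v|^2/2$, and $\tr A_k^2=N$. By (\ref{design}), the mean square of the coordinate is at least $|v|^2/(3N)$.

For the second bound, apply (\ref{design}) to $A=\frac12(A_iA_k+A_kA_i)-\delta_{ik}\one$ and $Z=|\psi\rangle\langle\psi|-\one/N$. Both are traceless, $\tr Z^2\le1$, and $\tr A^2\le ND^2$ by (\ref{b1}). So each of the $D^2$ entries has mean square at most $2D^2/N$.
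\end{proof}

\subsection{Approximate transfer}

The first part is a greedy iteration, in the spirit of the randomized Kaczmarz method \cite{SV}.

\begin{proposition}\label{approx}
Let $n^{-1/10}\le\rho\le1/2$. For any states $\psi,\phi$ there is a unitary $U$ with $\dist(U\psi,\phi)\le\rho$ and $\ell(U)\le CK^{-2}\log(1/\rho)$.
\end{proposition}

\begin{proof}
We describe one step, starting from a state $\psi$ with $\dist(\psi,\phi)>\rho$. Choose the phases so that $\phi=\cos\theta\,\psi+v$, with $v\in\mathcal T$, $|v|=\sin\theta$ and $0\le\theta\le\pi/2$. Put
\[
\sigma=\frac{D\sin^2\theta}{6N},\qquad\kappa_W=1+\Delta_W(\psi)+\Delta_W(\phi).
\]
Then $n^{-2}\le\sigma\le D/N$. Lemma \ref{mom} gives $\E|\Phi_W^Tv|^2\ge2\sigma$ and $\E\kappa_W\le2$. So some $W$ satisfies $|\Phi_W^Tv|^2\ge\sigma\kappa_W$.

Let $x$ be the positive multiple of $\Phi_W^Tv$ with $\kappa_W|x|^2=\sigma$, and let $A=A^W(x)$. Then
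\[
{\rm Re}\langle\phi|iA\psi\rangle=(v,\Phi_Wx)=|\Phi_W^Tv|\,|x|\ge\sigma .
\]
We can write $e^{iA}-\one-iA=Af(A)A$ for a function with $|f|\le1/2$. By (\ref{gram}), applied to both $\psi$ and $\phi$,
\[
|\langle\phi|(e^{iA}-\one-iA)\psi\rangle|\le\tfrac12|A\phi|\,|A\psi|\le\sigma/2 .
\]
Since $|x|\le\sqrt\sigma$, (\ref{b2}) gives $\|G^W(x)-e^{iA}\|\le n^{3/100}\sigma^{3/2}+n^{-6}\sigma^{1/2}\le\sigma/4$. Hence $\psi'=G^W(x)\psi$ satisfies $|\langle\phi|\psi'\rangle|\ge\cos\theta+\sigma/4$. As $\sin^2\theta\ge1-\cos\theta$, we obtain
\[
1-|\langle\phi|\psi'\rangle|\le\Big(1-\frac D{24N}\Big)\big(1-|\langle\phi|\psi\rangle|\big).
\]
The distance is therefore at most $\rho$ after at most $\lceil(24N/D)\log(2/\rho^2)\rceil$ steps. By (\ref{cost}) each step costs at most $34L/n$, and $L/D\le K^{-2}$.
\end{proof}

\subsection{Exact transfer}

At least $2n/D$ maps $\Phi_W$ are needed to span $\mathcal T$. Independent sampling and the matrix Chernoff bound would lose at least a factor $\log n$ over this number. The next lemma loses only $\log D$. We use the trace exponential of Ahlswede and Winter \cite{AW} to cover most directions, and leverage sampling as in \cite{SS} to cover the rest. The two inequalities that we quote are stated in Appendix B.

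\begin{lemma}\label{frame}
For every $\psi$ there are words $W_1,\dots,W_B$ of length at most $L/n$, with $N/D\le B\le40(N/D)\log D$, that have the following properties. Write $\mathbf x=(x_1,\dots,x_B)\in(\mathbb R^D)^B$.
\begin{enumerate}
\item[(a)] $\big\|\sum_bA^{W_b}(x_b)\big\|\le D^3|\mathbf x|$ for all $\mathbf x$.
\item[(b)] The map $\Phi\mathbf x=\sum_b\Phi_{W_b}x_b$ has a linear right inverse of norm at most $D^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $Q=ND^2$ independent copies $W_b$ of the random word, and write $\Phi_b=\Phi_{W_b}$. We show that three properties hold with probability tending to one as $n\to\infty$, and then we select a subfamily.

{\it Step 1: a lower bound for the whole sample.} By Lemma \ref{mom}, the bound $\|\Phi_b\|\le D$ and (\ref{chernoff}),
\begin{equation}\label{pool1}
\sum_{b=1}^Q\Phi_b\Phi_b^T\ge\frac{D^3}6\,\one ,
\end{equation}
except with probability at most $2ne^{-D/24}$.

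{\it Step 2: an upper bound for the whole sample.} Fix $k\le D$. The eigenvalues $\lambda$ of $A_k/D$ lie in $[-1,1]$ and add up to zero. Replace each of them by $\lambda\pm i\sqrt{1-\lambda^2}$, choosing the signs in turn so that the partial sums of the imaginary parts stay in $[-1,1]$. This gives a unitary $V$ with $A_k=D(V+V^\dagger)/2$ and $|\tr V|\le1$.

Put $V_b=W_bVW_b^\dagger$. For unit vectors $u,u'$, formula (\ref{design}) applied to the traceless parts of $V$ and $|u\rangle\langle u'|$ gives
\[
\E|\langle u|V_bu'\rangle|^2\le2\Big(\frac2N+\frac1{N^2}\Big)\le\frac6N .
\]
Let $\Theta=\sup_{u,u'}\sum_b|\langle u|V_bu'\rangle|^2$. Symmetrization with random signs and (\ref{aubrun}) yield
\[
\E\Theta\le6Q/N+C(\log n)^3(\E\Theta)^{1/2}.
\]
Hence $\E\Theta\le12D^2+C^2\log^6n\le13D^2$. We also have $\sum_b|\langle u|A_k^{W_b}u'\rangle|^2\le D^2\Theta$. Summing over $k$ and using Markov's inequality, we get
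\begin{equation}\label{pool2}
\sup_{u,u'}\ \sum_{b=1}^Q\sum_{k=1}^D|\langle u|A_k^{W_b}u'\rangle|^2\le D^6 ,
\end{equation}
except with probability at most $13/D$. By the Cauchy--Schwarz inequality, (\ref{pool2}) implies (a) for every subfamily of the sample.

{\it Step 3: covering most directions.} Let $Y_b=\frac12\Phi_b\Phi_b^T$ if $\Delta_{W_b}(\psi)\le1$, and $Y_b=0$ otherwise. By (\ref{gram}), $0\le Y_b\le\one$. Put $\Gamma_b=Y_1+\dots+Y_b$. The Golden--Thompson inequality and the bound $e^{-y}\le1-y/2$ on $[0,1]$ give
\[
\tr e^{-\Gamma_b}\le\tr e^{-\Gamma_{b-1}}-\tfrac12\tr(e^{-\Gamma_{b-1}}Y_b).
\]
The event $\Delta_{W_b}(\psi)>1$ has probability at most $2D^4/N$, and we always have $\tr(e^{-\Gamma_{b-1}}\Phi_b\Phi_b^T)\le D^3$. By independence and Lemma \ref{mom}, the numbers $z_b=\E\tr e^{-\Gamma_b}$ satisfy
\[
z_b\le\Big(1-\frac D{12N}\Big)z_{b-1}+\frac{D^7}{2N},\qquad z_0=2n .
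\]
For $B_1=\lceil36(N/D)\log D\rceil$ we get $z_{B_1}\le2n/D^3+6D^6\le3N/D^3$.

Let $\mathcal E\subset\mathcal T$ be the span of the eigenvectors of $\Gamma_{B_1}$ with eigenvalue less than $1$. Its dimension is at most $e\tr e^{-\Gamma_{B_1}}$. So
\begin{equation}\label{pool3}
\dim\mathcal E\le N/D^2 ,
\end{equation}
except with probability at most $9/D$.

{\it Step 4: covering the remaining directions.} Fix a sample for which (\ref{pool1}), (\ref{pool2}) and (\ref{pool3}) hold. If $\mathcal E=0$, no index is selected in this step. Otherwise let $S_b$ be the compression of $\Phi_b\Phi_b^T$ to $\mathcal E$, and let $S=\sum_{b\le Q}S_b$. By (\ref{pool1}), $S\ge(D^3/6)\one$. Select the indices $b\le Q$ independently, with probabilities
\[
p_b=\min\big\{1,\ 16\log N\,\tr(S^{-1}S_b)+D^{-3}\big\}.
\]
The expected number selected is at most $16\log N\dim\mathcal E+N/D\le2N/D$.

The sum of the matrices $p_b^{-1}S^{-1/2}S_bS^{-1/2}$ over the selected indices has mean $\one$. The terms with $p_b<1$ have norm at most $1/(16\log N)$. Those with $p_b=1$ are deterministic, and can be split into pieces that obey the same bound. By (\ref{chernoff}), the sum is at least $\frac12\one$ except with probability at most $1/N$. By Markov's inequality there is therefore a selection of at most $4N/D$ indices for which
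\begin{equation}\label{rest}
\sum_{b\ \rm selected}S_b\ \ge\ D^{-3}\sum_{b\ \rm selected}p_b^{-1}S_b\ \ge\ \frac{S}{2D^3}\ \ge\ \frac1{12}\,\one .
\end{equation}

Our family consists of these indices and the indices $1,\dots,B_1$, each taken once. Its size is as claimed, and (a) holds. In particular $\|\Phi\|\le D^3$. Write $v\in\mathcal T$ as $v'+v''$, with $v'\perp\mathcal E$ and $v''\in\mathcal E$. By the definition of $\mathcal E$,
\[
|v'|^2\le(v,\Gamma_{B_1}v)\le|\Phi^Tv|^2 .
\]
By (\ref{rest}),
\[
|v''|/\sqrt{12}\le|\Phi^Tv''|\le|\Phi^Tv|+D^3|v'|\le(1+D^3)\,|\Phi^Tv| .
\]
Thus $|v|\le D^4|\Phi^Tv|$, and $\Phi^T(\Phi\Phi^T)^{-1}$ is the right inverse required in (b).
\end{proof}

\begin{proposition}\label{exact}
If $\dist(\psi,\phi)\le D^{-17}$, there is a unitary $U$ such that $U\psi=\phi$ up to a phase and $\ell(U)\le CK^{-2}\log D$.
\end{proposition}

\begin{proof}
Take the family of Lemma \ref{frame}. For $v\in\mathcal T$ with $|v|\le D^{-16}$, let $\mathbf x$ be the image of $v$ under the right inverse. Then $\Phi\mathbf x=v$ and $|\mathbf x|\le D^{-12}$. The unitary
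\[
U(v)=G^{W_B}(x_B)\cdots G^{W_1}(x_1)
\]
depends continuously on $v$. By (\ref{cost}) and the bounds on $B$,
\[
\ell(U(v))\le17\,(B+n^{1/10}\sqrt B)\,L/n\le34BL/n\le CK^{-2}\log D .
\]
It remains to choose $v$.

We first bound the nonlinear terms. For an interval $I\subset\{1,\dots,B\}$, let $U_I$ be the ordered product of the $e^{iA^{W_b}(x_b)}$ with $b\in I$, and put
\[
R_I=U_I-\one-i\sum_{b\in I}A^{W_b}(x_b),\qquad\varepsilon_I=D^3\Big(\sum_{b\in I}|x_b|^2\Big)^{1/2}\le D^{-9}.
\]
By (a), the sum in $R_I$ has norm at most $\varepsilon_I$. We claim that, for $k\le\lceil\log_2B\rceil$,
\[
\|R_I\|\le(2k+1)\,\varepsilon_I^2\qquad\text{if }I\text{ has at most }2^k\text{ elements}.
\]
For $k=0$ this is Taylor's formula. To pass from $k$ to $k+1$, split $I$ into consecutive intervals $I',I''$ with at most $2^k$ elements each. Since $2k+1\le D$, the induction hypothesis gives $\|U_{I'}-\one\|\le2\varepsilon_{I'}$, and similarly for $I''$. Now
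\[
R_I=R_{I'}+R_{I''}+(U_{I''}-\one)(U_{I'}-\one),
\]
so that $\|R_I\|\le(2k+1)\varepsilon_I^2+4\varepsilon_{I'}\varepsilon_{I''}\le(2k+3)\varepsilon_I^2$. This proves the claim.

For the full interval $I$ we obtain $\|R_I\|\le D^{-17}$. Moreover, by (\ref{b2}),
\[
\|U(v)-U_I\|\le n^{-7/100}|\mathbf x|^2+n^{-6}\sqrt B\,|\mathbf x|\le D^{-17}.
\]
The vector $\xi=U(v)\psi$ therefore satisfies
\[
|P\xi-v|\le2D^{-17},\qquad|\xi-\psi|\le2D^{-9}.
\]

A state that is not orthogonal to $\psi$ is determined by its affine coordinate $\chi(\xi)=P\xi/\langle\psi|\xi\rangle\in\mathcal T$. The last two bounds give
\[
|\chi(U(v)\psi)-v|\le2D^{-17}+8D^{-18}\le3D^{-17},
\]
and the hypothesis gives $|\chi(\phi)|\le2D^{-17}$. So the continuous map
\[
v\mapsto v-\chi(U(v)\psi)+\chi(\phi)
\]
sends the ball $|v|\le D^{-16}$ into itself. By Brouwer's theorem it has a fixed point. At that point $\chi(U(v)\psi)=\chi(\phi)$, so $U(v)\psi=\phi$ up to a phase.
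\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Apply Proposition \ref{approx} with $\rho=D^{-17}$, and then apply Proposition \ref{exact} at the state reached. The product $U$ of the two unitaries sends $\psi$ to $\phi$ up to a phase. By (\ref{par}),
\[
\ell(U)\le C\,\frac{\log D}{K^2}=O\Big(\frac{(\log\log n)^3}{(\log n)^2}\Big).
\]
Lemma \ref{hard} realizes $U$ exactly, up to a phase, with a piecewise constant control whose duration obeys the same bound. \qed

\begin{remark}
The result is asymptotic. The constants and the threshold $n_0$ given by the proof are very large, and we have not estimated the amplitude of the control or its number of switches. If the coupling between two spins is $g>0$ instead of $1$, all times are divided by $g$. We do not know whether the factor $(\log\log n)^3$ can be removed.
\end{remark}

\begin{remark}
For transfers with a fixed error $\rho\in(0,1/2]$, the covering bound (\ref{cover}) shows that the worst case time is $\Omega((\log n)^{-3})$. Proposition \ref{approx} shows that it is $O((\log\log n)^2/(\log n)^2)$. Our arguments do not determine the exponent for this variant of the problem.
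\end{remark}

\section*{Appendix A: Proof of Lemma \ref{hard}}

Let $\mathcal R(T)\subset U(N)$ be the set of evolutions of duration at most $T$, multiplied by arbitrary phases, and let $\delta>0$. Strong short pulses show that every rotation lies in the closure of $\mathcal R(\delta)$. For $t\ge0$, free evolution gives $e^{-itJ_z^2}\in\mathcal R(t/2)$. Since $J_x^2+J_y^2+J_z^2$ is a scalar on $\mathcal S$, the twist $e^{itJ_z^2}$ equals $e^{-it(J_x^2+J_y^2)}$ up to a phase. By the Trotter formula it lies in the closure of $\mathcal R(t+\delta)$. Hence every $U$ of finite cost lies in the closure of $\mathcal R(\ell(U)+\delta)$. The Trotter formula also shows that $\ell(V)\le2\delta$ for $V\in\mathcal R(\delta)$.

The complex Lie algebra generated by $\one$, $J_x$, $J_y$ and $J_z^2$ is invariant under conjugation by rotations. It therefore contains $X$ and its weight component $X_+$. By (\ref{witt}) it contains every $J_+^q$, and hence every $\mathcal M_q$. So the Lie algebra rank condition holds modulo phases. By the accessibility theorem \cite{Ju}, $\mathcal R(\delta)$ has an interior point $V$.

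Since $\ell(UV^{-1})\le\ell(U)+2\delta$, we can choose $U'\in\mathcal R(\ell(U)+3\delta)$ so close to $UV^{-1}$ that $U'^{-1}U\in\mathcal R(\delta)$. Then $U=U'(U'^{-1}U)\in\mathcal R(\ell(U)+4\delta)$, and it suffices to take $\delta$ small. \qed

\section*{Appendix B: Two probabilistic inequalities}

{\it The matrix Chernoff bound} \cite{Tr}. Let $Y_b$ be finitely many independent random positive semidefinite $d\times d$ matrices, with $\|Y_b\|\le R$ and $\sum_b\E Y_b\ge\mu\one$. Then
\begin{equation}\label{chernoff}
\PP\Big(\lambda_{\min}\Big(\sum_bY_b\Big)\le\frac\mu2\Big)\le d\,e^{-\mu/(8R)}.
\end{equation}

\noindent{\it Aubrun's inequality} \cite[Lemma 5]{Au}. Let $V_1,\dots,V_Q\in U(N)$ be fixed, with $N,Q\ge2$, and let $\epsilon_b$ be independent uniform signs. Then, with suprema over unit vectors,
\begin{multline}\label{aubrun}
\E\sup_{u,u'}\Big|\sum_b\epsilon_b|\langle u|V_bu'\rangle|^2\Big|\\
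\le C(\log N)^{5/2}(\log Q)^{1/2}\Big(\sup_{u,u'}\sum_b|\langle u|V_bu'\rangle|^2\Big)^{1/2}.
\end{multline}

\end{document}
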